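# Recovering the Trimmed Mean of Complete Curves from Partially Observed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fraiman–Muniz trimmed mean averages the deepest curves of a population. When curves are partially observed their depths are unknown, and trimming by the depth of the observed part leads to a parameter defined through the observation mechanism. We determine when, and how accurately, the trimmed mean of the *complete* curves can be recovered, even if no curve in the sample is complete. It is identifiable if and only if the longest gap can be arbitrarily short. Suppose that the curves have smoothness $s$, the contamination level is $\varepsilon$, and the missing length has distribution function $G$. We construct an estimator, requiring no knowledge of the mechanism, whose risk is at most of order
$$\eta^{1+s}+\Big(\frac1n\int_\eta^1\frac{u^s}{G(u)}\,du\Big)^{1/2},\qquad \eta=\inf\{u:\ u^{1+s}G(u)\ge\varepsilon+1/n\}.$$
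This rate is minimax up to constants under a doubling condition, and up to logarithms for every mechanism with boundedly many gaps. It yields an integral test for root-$n$ estimation. We also find the minimax rate for a design with many short gaps.

**Keywords:** Trimmed mean; Partially observed functional data; Integrated depth; Identifiability; Minimax rate; Contamination

## 1 Introduction

### 1.1 Background and Literature Review

Fraiman and Muniz (2001) extended trimming to functional data. They ranked curves by the time integral of a univariate depth, averaged the deepest ones, and proved strong consistency. Nagy et al. (2016) developed the general theory of such integrated depths. Both works assume that each curve is seen on its whole domain.

In practice, records have gaps. Elías et al. (2023) therefore introduced the partially observed integrated functional depth (POIFD), which integrates over the observed part only. Wang (2024) used it to define a trimmed mean for partially observed curves, studied its strong consistency, and examined its accuracy and robustness by simulation. The population target in that work is itself defined through the POIFD, so it involves the recording mechanism as well as the curves. To compare studies with different patterns of missingness, one needs the trimmed mean of the complete curves. Whether this parameter can be estimated is the subject of the present paper.

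Existing methods do not answer the question. The mean and covariance estimators of Kraus (2015) and the marginal M-estimators of Park, Chen and Simpson (2020) concern one or two time points at once, whereas the decision to trim depends on the whole curve. For general functionals, Robins, Rotnitzky and Zhao (1994), Berrett (2024) and Xu et al. (2025) improve a complete-case estimator by adding terms of mean zero. They need complete cases, which have probability zero in the designs simulated by Wang (2024).

We give a necessary and sufficient condition for identifiability, and minimax rates that cover both sampling error and contamination. To our knowledge these are the first such results for depth-based estimation from incomplete curves. The rates depend on how often a curve is *nearly* complete. For example, take Lipschitz curves and the centered-interval design of Wang (2024) with observation proportion $p<1$. If $p<1/2$, no estimator is consistent. If $p\ge1/2$, the minimax rate is $\sqrt{\log n/n}+\sqrt\varepsilon$, against $n^{-1/2}+\varepsilon$ for complete curves.

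Several ingredients have precedents. Our estimator combines the mean-zero augmentation mentioned above with the telescoping idea of multilevel Monte Carlo (Giles, 2008). Its threshold is obtained by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010). Slow rates caused by rare informative observations are familiar from Khan and Tamer (2010). Our lower bounds use the classical fact that the parity of random signs is hidden once one sign is hidden.

For many short gaps, the factor $(m\log n)^{-1/2}$ in our rate also appears in the binomial mixture problem of Vinayak et al. (2019). The unbiased inversion of erasures used in that case is as in population recovery (Dvir et al., 2012).

### 1.2 Organization of the Paper

Section 2 recalls integrated depth and describes the observation model. Section 3 defines the estimator and states the theorems. Section 4 applies them to specific observation models. The proofs are in the appendix.

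## 2 Functional Data Depth

### 2.1 Integrated Depth and the Trimmed Mean

Let $X$ be a continuous random curve on $[0,1]$ with law $P$ and continuous marginal distribution functions $F_t$. Let $\psi(u)$ be one of $\min(u,1-u)$, $2u(1-u)$ and $1-|1/2-u|$. These give the Tukey, simplicial and Fraiman–Muniz depths. Each is 2-Lipschitz and symmetric about $1/2$.

**Definition 1.** The integrated depth of a curve $x$ is
$$D(x)=\int_0^1\psi\big(F_t(x(t))\big)\,dt .$$
Let $H(b)=P(D(X)\le b)$, fix $\alpha\in(0,1)$, and suppose that $H(\beta)=\alpha$. The trimmed mean of the complete curves is
$$\mu_\alpha(P)=\frac{1}{1-\alpha}\,E\big[X\,\mathbf 1\{D(X)\ge\beta\}\big].$$

### 2.2 Partial Observation and Contamination

The observation set $O\subset[0,1]$ is a finite, possibly empty, union of nondegenerate closed intervals. It has law $Q$ and is independent of $X$. Its *gaps* are the components of $[0,1]\setminus O$. Write $\lambda(O)$ for their total length and $\ell(O)$ for the length of the longest one, and put
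$$G(u)=Q(\lambda(O)\le u).$$

We have $n\ge3$ independent observations. With probability $1-\varepsilon$, an observation is a copy of $(O,X|_O)$. With probability $\varepsilon\le1/2$, it is an outlier drawn from an arbitrary law of partially observed curves.

## 3 Recovery of the Trimmed Mean and Related Theorems

### 3.1 Definition

Fix $s>0$ and $A\ge2$, and let $d=\lceil s\rceil-1$. Throughout, $M$ denotes a finite union of closed intervals and points. Let $x^M(t)$ be the value at $t$ of the degree-$d$ Taylor polynomial of $x$ at the nearest point of $M$, with ties broken to the left. Set $x^\emptyset=0$. For $s\le1$, this fills each gap with the nearest recorded value.

If $M\subset O_i$, then $X_i^M$ can be computed from the data. Any undefined derivative of an outlier is set to zero.

**Definition 2 (swap measure).** Take a subsample of size $n'=\lfloor n/3\rfloor$. Label it so that $\lambda_i=\lambda(O_i)$ is nondecreasing, breaking ties by the original order, and let
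$$k=\max\{j\le n':\ j\lambda_j^{1+s}\le1+\varepsilon n\}.$$
For a function $f$ of a curve, put
$$\hat Pf=\frac1k\sum_{i\le k}f(X_i^{O_i})+\sum_{j=k+1}^{n'}\frac1{j(j-1)}\sum_{i<j}\Big[f(X_j^{O_i\cap O_j})-f(X_i^{O_i\cap O_j})\Big].\tag{3.1}$$

The first sum uses only the most complete curves, so it has small bias and large variance. In each bracket, two curves are cut down to the same set. For uncontaminated curves the bracket therefore has mean zero, however poor the reconstruction. The brackets move weight between curves until each has total weight $1/n'$.

**Definition 3 (estimator).** Let $\hat P_1,\hat P_2,\hat P_3$ be the swap measures of three disjoint subsamples. Let $\hat F_t(y)$ be $\hat P_1\{x:x(t)\le y\}$ clipped to $[0,1]$, and define
$$\hat D(x)=\int_0^1\psi\big(\hat F_t(x(t))\big)dt,\qquad \hat H(b)=\hat P_2\{\hat D\le b\},\qquad \hat\beta=\int_0^1\mathbf 1\{\hat H(b)<\alpha\}\,db .$$
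With $[x]_A$ denoting pointwise clipping to $[-A,A]$, the estimator is
$$\hat\mu=\frac1{1-\alpha}\,\hat P_3\big([x]_A\mathbf 1\{\hat D(x)\ge\hat\beta\}\big).$$

The estimator uses $\alpha$, $s$, $A$ and $\varepsilon$, but not $Q$.

### 3.2 Identifiability and Minimax Results

Let $\mathcal P$ be the class of laws satisfying the following assumptions.

**H1.** Almost surely $|X^{(d)}(t)-X^{(d)}(t')|\le A|t-t'|^{s-d}$ for all $t,t'$, and $\sup_t|X(t)|\le A$ on the event $\{D(X)\ge\beta\}$.

**H2.** Each $X(t)$ has a density bounded by $K$.

**H3.** On $[\beta-1/K,\beta+1/K]$, the law of $D(X)$ has a density between $1/K$ and $K$.

For $s=1$, the first part of H1 is the Lipschitz assumption of Fraiman and Muniz (2001) and Wang (2024). The trimmed curves need not have any moments. We take $K$ larger than a constant depending on $\alpha$. The minimax risk is
$$R_n(Q,\varepsilon)=\inf_{\tilde\mu}\ \sup\ E\|\tilde\mu-\mu_\alpha(P)\|_{L^1[0,1]} .$$
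The supremum is over $P\in\mathcal P$ and the law of the outliers. The estimators in the infimum may be randomized and may use $Q$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $s,A,K,\alpha$.

**Theorem 1.** *The law of $(O,X|_O)$ determines $\mu_\alpha(P)$ on $\mathcal P$ if and only if $Q(\ell(O)\le u)>0$ for every $u>0$. If this fails, then $\inf_nR_n(Q,0)>0$.*

#### 3.2.1 The Case of a General Mechanism

Define
$$\eta=\inf\{u>0:\ u^{1+s}G(u)\ge\varepsilon+1/n\},\qquad \rho=\eta^{1+s}+\Big(\frac1n\int_\eta^1\frac{u^s}{G(u)}\,du\Big)^{1/2}.\tag{3.2}$$
Then $0<\eta\le1$, and $\eta^{1+s}G(\eta)\ge\varepsilon+1/n$ by right continuity.

The next result applies to any bounded functional of a curve. Write
$$\bar Pf=\frac1k\sum_{i\le k}\int f(x^{O_i})\,dP(x).$$

**Theorem 2.** *Let $f$ and $f_0$ take values in the unit ball of a separable Hilbert space. The function $f$ may be random, provided it is independent of the subsample. Suppose that, for an independent curve $X$ and every $M$,*
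$$E\|f(X^M)-f_0(X)\|^2\le a+L\,\lambda(M)^{1+s}.$$
*Then $E\|\hat Pf-\bar Pf\|^2\lesssim(1+L)\rho^2+a\rho$.*

For the sharp lower bound we use a doubling condition on the mechanism.

**H4.** There is a constant $B$ such that $Q(\ell(O)\le2u)\le B\,G(u)$ for all $u>0$.

H4 holds if complete curves have positive probability. It also holds if the number of gaps is bounded and $G(2u)\le CG(u)$ for some $C$. Our main result is the following.

**Theorem 3.**

1. *For every mechanism $Q$, every $P\in\mathcal P$ and every law of the outliers, $E\|\hat\mu-\mu_\alpha(P)\|_{L^1}\lesssim\rho$.*
2. *Under H4, $R_n(Q,\varepsilon)\asymp\rho$, with the lower constant depending also on $B$.*
3. *For every mechanism with at most $m\ge1$ gaps, $R_n(Q,\varepsilon)\gtrsim m^{-1-s}(\log n)^{-s-3/2}\rho$.*

**Corollary 1.** *Fix a mechanism satisfying H4. Then $R_n(Q,0)=O(n^{-1/2})$ if and only if*
$$\int_0^1\frac{u^s}{G(u)}\,du<\infty .$$
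*If $G(u)\asymp u^\kappa$ on $(0,1]$ for some $\kappa\ge0$, then, with constants depending also on $Q$,*
$$R_n(Q,\varepsilon)\asymp\varepsilon^{\frac{1+s}{1+s+\kappa}}+\begin{cases}n^{-1/2},&\kappa<1+s,\\ (\log n/n)^{1/2},&\kappa=1+s,\\ n^{-\frac{1+s}{1+s+\kappa}},&\kappa>1+s.\end{cases}$$

#### 3.2.2 The Case of Many Short Gaps

When the number of gaps grows with $n$, reconstruction errors can be averaged within each curve, and a different rate appears. Let $Q_{m,p}$ divide $[0,1]$ into $m$ equal cells and record each cell independently with probability $p\in(0,1)$.

**Theorem 4.** *There is a constant $C_p$ such that, for $m\ge C_p\log n$,*
$$R_n(Q_{m,p},0)\asymp\frac1{\sqrt n}+\frac1{m^{s}\sqrt{m\log n}},$$
*with constants depending also on $p$.*

## 4 Application to Observation Models

### 4.1 Model Setup

We consider four mechanisms besides $Q_{m,p}$.

- **Complete cases.** Complete curves have positive probability, so $\kappa=0$.
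- **Dropout.** Here $O=[0,T]$ with $T$ uniform, so $\kappa=1$.
- **Centered intervals** (Wang, 2024). For $1/2\le p<1$, the two end gaps are independent and uniform on $[0,1-p]$, so $\kappa=2$. For $p<1/2$, each has length at least $1/2-p$.
- **Random intervals.** Cut $[0,1]$ at a fixed number of independent uniform points. Delete $\kappa$ pieces chosen uniformly at random, keeping at least one. The missing length has a beta law with first parameter $\kappa$.

### 4.2 Rates and Analysis

For Lipschitz curves ($s=1$), the results give the following rates.

| Mechanism | Order of the minimax risk |
|---|---|
| Complete cases | $n^{-1/2}+\varepsilon$ |
| Dropout | $n^{-1/2}+\varepsilon^{2/3}$ |
| Centered intervals, $p\ge1/2$ | $(\log n/n)^{1/2}+\varepsilon^{1/2}$ |
| Centered intervals, $p<1/2$ | $1$ (not identifiable) |
| Random intervals, $\kappa\ge3$ | $(\varepsilon+1/n)^{2/(2+\kappa)}$ |
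| $Q_{m,p}$, $m\ge C_p\log n$, $\varepsilon=0$ | $n^{-1/2}+(m^3\log n)^{-1/2}$ |

Under random intervals, every time point is recorded with the same positive probability. The ordinary mean of uncontaminated bounded curves can thus be estimated at rate $n^{-1/2}$. Three missing pieces already make this impossible for the trimmed mean.

Partial observation also changes the order of the contamination error, because a few outliers can outnumber the nearly complete curves. With many short gaps, the root-$n$ rate returns once $m\gtrsim(n/\log n)^{1/(2s+1)}$, although a fixed proportion of each curve is still missing.

Our results assume known smoothness and missingness independent of the curve. The upper bounds are for the $L^1$ loss. We do not claim that $\rho$ is optimal for mechanisms that have unboundedly many gaps and violate H4.

## Appendix A. Proofs

For a random variable $Z$, write $\|Z\|_r=(E|Z|^r)^{1/r}$. The symbols $E_X$ and $P_X$ refer to integration over a fresh curve $X$ only.

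### A.1 Proof of Theorem 1

All our lower bounds use pairs of laws with the same marginals, and hence the same depth function. We construct these first.

Put $\beta=\psi(\alpha/2)$. Choose $y_0\in(0,1/2)$ and a distribution function $F$ with an even density $g$ supported on $[-2,2]$, where $0<g_{\min}\le g\le g_{\max}$, such that
$$F(1)=1-\alpha/2,\qquad \psi(F(y))=\beta-(y-1)\quad\text{for }|y-1|\le y_0 .$$
To obtain $F$, invert $\psi$ near $1-\alpha/2$ and interpolate linearly elsewhere.

A *component* is a pair $(Y,\zeta)$ of a random curve and a random sign with the following properties:

- $Y$ satisfies the Hölder condition in H1, and $|Y-1|\le y_0$;
- the law of $(Y(t),\zeta)$ does not depend on $t$;
- $Y(0)-1$ and $S=\int_0^1Y(t)\,dt-1$ have even densities.

With $O\sim Q$ independent of the component, define
$$\Gamma=E[\zeta(1+S)\mathbf 1\{S\le0\}]-E[\zeta Y(0)\mathbf 1\{Y(0)\le1\}],$$
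$$\pi=E\big|E(\zeta\mid O,Y|_O)\big|+E\big|E(\zeta\mid Y(0))\big| .$$
Thus $\Gamma$ measures the effect of the sign on trimming, and $\pi$ measures how much of the sign the data reveal.

**Lemma 1.** *Take finitely many components, and let $g_l$ and $g_l^*$ be the densities of $Y_l(0)-1$ and $S_l$. Let $w_l\ge0$ and $\theta_l\in[0,1]$, and suppose that*
$$\sum_lw_lg_l\le g_{\min}/2,\qquad\sum_lw_lg_l^*\le1.\tag{A.1}$$
*Then there are $P_+,P_-\in\mathcal P$ whose trimmed means are at $L^1$ distance at least $2\sum_lw_l\theta_l\Gamma_l$. If all $\pi_l=0$, they give the same law of $(O,X|_O)$. Moreover, $R_n(Q,\varepsilon)\gtrsim\sum_lw_l\theta_l\Gamma_l$ whenever*
$$\sum_lw_l\theta_l\pi_l\le\frac{\varepsilon+1/n}4\qquad\text{or}\qquad\sum_lw_l\theta_l^2\pi_l\le\frac1{2n}.\tag{A.2}$$

**Proof.** Put
$$\bar g(y)=\tfrac12\sum_lw_lg_l(|y|-1),\qquad\tilde g(y)=\tfrac12\operatorname{sign}(y)\sum_lw_l\theta_lg_l(|y|-1)\,E(\zeta_l\mid Y_l(0)=|y|).$$
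Then $|\tilde g|\le\bar g\le g/4$. Define $P_\pm$ as follows. With probability $w_l$, draw $(Y_l,\zeta_l)$, draw a sign $\xi$ with conditional mean $\pm\theta_l\zeta_l$, and set $X=\xi Y_l$. The remaining mass goes to constant curves, whose level has subdensity $g-\bar g\mp\tilde g$.

Every marginal of $P_\pm$ has density $g$. Consequently $D(\xi Y_l)=\beta-S_l$, and a constant curve $y$ has depth below $\beta$ exactly when $|y|>1$. Since $g_l$ and $g_l^*$ are even,
$$P_\pm(D(X)<\beta)=\alpha-\tfrac12\sum_lw_l+\tfrac12\sum_lw_l=\alpha .$$
For $|v|\le y_0$, the density of $D(X)$ at $\beta-v$ is
$$2(g-\bar g)(1+v)+\sum_lw_lg_l^*(v)\in[g_{\min},\,2g_{\max}+1].$$
Also $|X|\le2$. Hence $P_\pm\in\mathcal P$ when $K$ is large enough. The construction gives
$$(1-\alpha)\int_0^1\mu_\alpha(P_\pm)(t)\,dt=\pm\sum_lw_l\theta_l\Gamma_l,$$
which proves the separation.

Now reveal $(l,\xi,O,Y_l|_O)$ for a component curve and $(O,y)$ for a constant curve. This is at least as informative as the actual observation. Relative to their average, the two resulting laws have densities $1\pm\Delta$. Here
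$$\Delta=\theta_l\,\xi\,E(\zeta_l\mid O,Y_l|_O)\ \text{ on component }l,\qquad\Delta=-\frac{\tilde g}{g-\bar g}\ \text{ on constant curves}.$$
Using $g-\bar g\ge\bar g$ and applying Cauchy–Schwarz to the sum defining $\tilde g$, we obtain
$$E|\Delta|\le\sum_lw_l\theta_l\pi_l,\qquad E\Delta^2\le\sum_lw_l\theta_l^2\pi_l .$$
In particular, the laws coincide if all $\pi_l=0$.

If $E\Delta^2\le1/(2n)$, the Hellinger affinity of the $n$-fold products is at least $(1-E\Delta^2)^n\ge1/2$. Let the outliers follow the uncontaminated law. Le Cam's two-point inequality then gives the risk bound. This covers the second condition in (A.2). Since $|\Delta|\le1$, it also covers the first when $\varepsilon<1/n$.

If $\varepsilon\ge1/n$, the first condition bounds the total variation distance $E|\Delta|$ by $\varepsilon/2$. The maximum of the two laws, multiplied by $1-\varepsilon$, then has mass at most one. Any probability measure above it is an $\varepsilon$-contamination of both laws, as in Chen, Gao and Ren (2018). The risk bound follows. ∎

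We use the following objects to build components. Let $U$ and $V$ be uniform on $[0,1]$ and $[-1/2,1/2]$, and let $z_c$ and $\omega_j$ be fair signs, all independent. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral one. With $\{\cdot\}$ denoting the fractional part, put
$$\varphi_c(t)=N\varphi\big(N\{t-U\}-c+1\big),\qquad c=1,\dots,N.$$
These functions have integral one and live on $N$ disjoint arcs of the circle $[0,1)$. The Hölder constant of $\sum_cz_c\varphi_c$ is $O(N^{1+s})$. Whatever the value of $U$, an interval of length $u$ contains at least $Nu-2$ whole arcs.

For odd $J$, the identity $\sum_{i\le a}(-1)^i\binom Ji=(-1)^a\binom{J-1}a$ gives
$$\Big|E\Big[\prod_{j\le J}\omega_j\ \mathbf 1\Big\{\sum_{j\le J}\omega_j<0\Big\}\Big]\Big|=2^{-J}\binom{J-1}{(J-1)/2}\ge\frac1{3\sqrt J}.\tag{A.3}$$

**Proof of Theorem 1.** Suppose that $Q(\ell(O)\le u)>0$ for all $u>0$. Conditionally on $\ell(O)\le u<1$, the curve $X$ has law $P$ and $\sup_t|X^O(t)-X(t)|\le Au^s$. The conditional law of the observable curve $X^O$ therefore determines $P$ as $u\to0$.

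Conversely, suppose that $\ell(O)>u$ almost surely. Take an odd $N\ge3/u$ and set
$$Y=1+\delta\Big(V+\sum_cz_c\varphi_c\Big),\qquad\zeta=\pm\prod_cz_c .$$
For small $\delta$ this is a component with bounded densities. Given $O$ and $U$, both $Y|_O$ and $Y(0)$ are unaffected by at least one $z_c$. Hence $\pi=0$.

Since $S=\delta(V+\sum_cz_c)$, (A.3) gives $\Gamma\ge1/(3\sqrt N)-(N+1)\delta$ for the appropriate sign in $\zeta$. This is positive for small $\delta$. Apply Lemma 1 with a small weight and $\theta=1$. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $Z=(1+\varepsilon n)/k$. Then $\lambda_k^{1+s}\le Z$, $1/k\le Z$, and*
$$\|Z\|_4\lesssim\eta^{1+s},\qquad E\sum_{j>k}\frac{\lambda_j^{1+s}}{j^2}\lesssim\rho^2,\qquad n^{-1/2}\lesssim\rho\le2 .$$

**Proof.** The first two claims follow from the definitions. The count $\nu(u)=\#\{i:\lambda_i\le u\}$ dominates a binomial variable with mean at least $nG(u)/10$.

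Put $y=(1+\varepsilon n)/\eta^{1+s}$, so that $1\le y\le nG(\eta)$. By Chernoff's bound, $\nu(\eta)\ge y/20$ with probability at least $1-e^{-y/80}$. On this event
$$k\ge\max(1,\lfloor y/20\rfloor)\ge y/40,$$
so $Z\le40\eta^{1+s}$. In every case $Z\le y\eta^{1+s}$. As $y^4e^{-y/80}$ is bounded, the moment bound follows.

Next,
$$\sum_{j>k}\frac{\lambda_j^{1+s}}{j^2}=(1+s)\int_0^1u^s\sum_{k\vee\nu(u)<j\le n'}j^{-2}\,du\le\frac{\eta^{1+s}}k+(1+s)\int_\eta^1\frac{u^s\,du}{1\vee\nu(u)} .$$
Take expectations and use $E[1/(1\vee\nu(u))]\lesssim1/(nG(u))$.

Finally, $nG(\eta)\ge1$ gives $\rho\le2$. For the lower bound, either $\eta\ge1/2$ or the integral in (3.2) is at least $\int_{1/2}^1u^s\,du$. ∎

**Proof of Theorem 2.** Replace each outlying curve by an independent draw from $P$, keeping its observation set. The absolute coefficients of any one curve in (3.1) sum to at most $2/k$. If there are $n_{\rm out}$ outliers, $\hat Pf$ thus changes by at most $4n_{\rm out}/k$. Since $\|n_{\rm out}\|_4\lesssim1+\varepsilon n$, Lemma 2 gives $\|n_{\rm out}/k\|_2\lesssim\rho$. We may therefore assume that, given the sets, the curves are independent with law $P$.

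Write $\hat Pf=\sum_iW_i$, where $W_i$ collects the terms involving $X_i$. Given $f$ and the sets, the $W_i$ are independent and their sum has mean $\bar Pf$. The signed coefficients in $W_i$ sum to
$$\frac1{i\vee k}-\sum_{j=(i\vee k)+1}^{n'}\frac1{j(j-1)}=\frac1{n'} .$$
Put $a_j^2=a+L(2\lambda_j)^{1+s}$, and note that $\lambda(O_i\cap O_j)\le2\lambda_j$ for $i<j$. Subtracting $f_0(X_i)$ from every value of $f$ in $W_i$ gives, conditionally on the sets,
$$(E\|W_i\|^2)^{1/2}\le\frac1{n'}+\frac{a_{i\vee k}}{i\vee k}+\sum_{j>i\vee k}\frac{a_j}{j(j-1)} .$$

The dual form of Hardy's inequality states that $\sum_i(\sum_{j\ge i}b_j/j)^2\le4\sum_jb_j^2$. Apply it with $b_j=a_j/(j-1)$ for $k<j\le n'$ and $b_j=0$ otherwise. Still conditionally on the sets,
$$E\|\hat Pf-\bar Pf\|^2\le\sum_iE\|W_i\|^2\lesssim\frac1n+\frac{a_k^2}k+\sum_{j>k}\frac{a_j^2}{j^2}\lesssim\frac1n+aZ+LZ^2+L\sum_{j>k}\frac{\lambda_j^{1+s}}{j^2}.$$
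Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 3: Upper Bound

Let $I=[\beta-1/(2K),\beta+1/(2K)]$. By H3, for $b\in I$, $v>0$ and each fixed $r>1$,
$$P(|D(X)-b|\le v)\le2Kv,\qquad E\min\Big\{1,\Big(\frac v{|D(X)-b|}\Big)^r\Big\}\lesssim v.\tag{A.4}$$
The second bound follows by integrating the first.

**Lemma 3.** *Let $\hat H$ and $\bar H$ be random functions on $[0,1]$, with $\bar H$ nondecreasing, and let $0<h\lesssim1$. Suppose that $E|\hat H(b)-\bar H(b)|^2\lesssim h$ for all $b$, and that*
$$\|\bar H(b)-H(b)\|_{3/2}+\|\hat H(b)-\bar H(b)\|_2\lesssim h\qquad(b\in I).$$
*Then $\hat\beta=\int_0^1\mathbf 1\{\hat H(b)<\alpha\}\,db$ satisfies $E|\hat\beta-\beta|\lesssim h$.*

**Proof.** We have $\beta=\int_0^1\mathbf 1\{H(b)<\alpha\}\,db$. It suffices to integrate over $b$ the probability that the two indicators differ.

For $b\in I$ we have $|H(b)-\alpha|\ge|b-\beta|/K$. The probability is then $\lesssim\min\{1,(h/|b-\beta|)^{3/2}\}$, whose integral is $O(h)$.

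Let $b$ exceed the right endpoint $b_+$ of $I$. Then $H(b_+)\ge\alpha+1/(2K^2)$ and
$$\hat H(b)\ge\bar H(b_+)-|\hat H(b)-\bar H(b)|.$$
By Markov's inequality the probability is $\lesssim h^{3/2}+h\lesssim h$. The argument to the left of $I$ is symmetric. ∎

**Proof of Theorem 3, part 1.** For nonempty $M$, the curves $X^M$ and $X$ agree on $M$ and differ by at most $A\lambda(M)^s$ elsewhere. By H2, for every fixed measurable curve $x$,
$$|D(X^M)-D(X)|\lesssim\lambda(M)^{1+s},\qquad E\int_0^1\big|\mathbf 1\{X^M(t)\le x(t)\}-\mathbf 1\{X(t)\le x(t)\}\big|\,dt\lesssim\lambda(M)^{1+s}.\tag{A.5}$$
Both bounds are trivial for empty $M$.

*Step 1: the depth.* Apply Theorem 2 in $L^2[0,1]$ to $f(y)=f_0(y)=\mathbf 1\{y(\cdot)\le x(\cdot)\}$. By (A.5), its hypothesis holds with $a=0$, and $\|\bar P_1f-Ef(X)\|_{L^1}\lesssim\lambda_k^{1+s}$. Put $e(x)=|\hat D(x)-D(x)|$. Since $\psi$ is Lipschitz, Lemma 2 yields
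$$\sup_xE\,e(x)^2\lesssim\rho^2.\tag{A.6}$$

*Step 2: the threshold.* Put $\rho_M=\rho+\lambda(M)^{1+s}$ and fix $b\in I$. Let
$$\Pi(M)=P_X\big(|D(X)-b|\le2|\hat D(X^M)-D(X)|\big).$$
By (A.5), (A.6) and Chebyshev's inequality, the event has probability $\lesssim\min\{1,\rho_M^2/|D(X)-b|^2\}$ conditionally on $X$. Minkowski's integral inequality and (A.4) give
$$\|\Pi(M)\|_{3/2}\lesssim E\min\Big\{1,\Big(\frac{\rho_M}{|D(X)-b|}\Big)^{4/3}\Big\}\lesssim\rho_M.\tag{A.7}$$

Set $f=\mathbf 1\{\hat D\le b\}$ and $f_0=\mathbf 1\{D\le b\}$, so that $P_X(f(X^M)\ne f_0(X))\le\Pi(M)$. The function $\bar H(b)=\bar P_2\{\hat D\le b\}$ is nondecreasing. The sets in the second subsample are independent of $\hat D$, so (A.7) and Lemma 2 give $\|\bar H(b)-H(b)\|_{3/2}\lesssim\rho$.

Theorem 2 with $a\asymp\rho$ gives $\|\hat H(b)-\bar H(b)\|_2\lesssim\rho$. For arbitrary $b\in[0,1]$, the same theorem with $a=1$ and $L=0$ gives $E|\hat H(b)-\bar H(b)|^2\lesssim\rho$. By Lemma 3, $E|\hat\beta-\beta|\lesssim\rho$.

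*Step 3: the average.* Set
$$f(x)=[x]_A\mathbf 1\{\hat D(x)\ge\hat\beta\},\qquad f_0(x)=[x]_A\mathbf 1\{D(x)\ge\beta\}.$$
By H1, $Ef_0(X)=(1-\alpha)\mu_\alpha(P)$. The indicators in $f(X^M)$ and $f_0(X)$ can differ only if
$$|D(X)-\beta|\le2|\hat D(X^M)-D(X)|\qquad\text{or}\qquad|D(X)-\beta|\le2|\hat\beta-\beta| .$$
By (A.7), (A.4) and the independence of $X$ and $\hat\beta$, this has probability $\lesssim\rho_M$. Also $\|[X^M]_A-[X]_A\|_{L^1}\lesssim\lambda(M)^{1+s}$. Therefore
$$E\|f(X^M)-f_0(X)\|_{L^2}^2\lesssim E\|f(X^M)-f_0(X)\|_{L^1}\lesssim\rho_M .$$
Theorem 2, applied to $f/A$, gives $E\|\hat P_3f-\bar P_3f\|_{L^1}\lesssim\rho$. Lemma 2 gives $E\|\bar P_3f-Ef_0(X)\|_{L^1}\lesssim\rho$. Adding these bounds proves part 1. ∎

### A.4 Proof of Theorem 3: Lower Bounds

The component used for Theorem 1 spreads its depth over a range $\sqrt N$ times the contribution of one arc, which is too wide to give sharp rates. The next component keeps its depth near $\beta$. Its sign is still almost invisible when several arcs are missing, wherever they lie.

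**Lemma 4.** *Let $J\ge5$ be odd, let $q\ge1$ and $N\ge5q^2J$ be integers, and put $\delta=c_0N^{-1-s}$ for a small constant $c_0$. Define*
$$S=q\delta\Big(V+\sum_{j\le J}\omega_j\Big),\qquad Y=1+S+\delta\sum_{c\le N}z_c(\varphi_c-1),\qquad\zeta=\pm\prod_{j\le J}\omega_j .$$
*For the appropriate sign in $\zeta$, this is a component with the following properties.*

*(a) The densities of $Y(0)-1$ and $S$ are at most $1/(\delta\sqrt N)$ and $1/(q\delta\sqrt J)$, respectively. Also $q\delta/2\le|S|\le q\delta(J+1)$.*

*(b) If the gaps of $O$ contain at least $r(O)\in\{0,\dots,N-1\}$ whole arcs for every $U$, then*
$$\pi\le2E\min\{1,(q^2J/r(O))^{J/2}\}.$$

*(c) $\Gamma\ge1/(9\sqrt J)$.*

**Proof.** We have $\int Y=1+S$. Both $\sup_t|Y(t)-1|$ and the Hölder constant of $Y$ are $O(c_0)$. The uniform shift $U$ makes the law of $(Y(t),\zeta)$ independent of $t$. Reversing $V$ and all the signs shows that the densities are even. Thus $(Y,\zeta)$ is a component.

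Let $b_i$ be the probability mass function of a sum of $i$ fair signs. It is unimodal on a lattice of spacing two, and $\max b_i\le(i+1)^{-1/2}$.

(a) Condition on $U$, the $\omega_j$, and the sign of the arc containing $0$. Then $Y(0)/\delta$ is a constant plus $qV$ plus a sum of $N-1$ fair signs. An interval of length $q$ contains at most $q$ lattice points, which gives the first density bound. The claims about $S$ follow from its definition and the oddness of $J$.

(b) Condition on $O$ and $U$, and choose $r\ge1$ unobserved arcs. The restriction $Y|_O$ is a function of
$$T=q\sum_j\omega_j-\sum_{c\text{ chosen}}z_c$$
and of variables independent of $(T,\zeta)$. It suffices to bound $E|E(\zeta\mid T)|$, which is the $\ell^1$ norm of $x\mapsto E[\zeta\mathbf 1\{T=x\}]$.

Group each $\omega_j$ with $i=\lfloor r/J\rfloor$ of the chosen signs. Up to sign, the function above is the convolution of a probability mass function with $J$ copies of $\{b_i(\cdot-q)-b_i(\cdot+q)\}/2$. By unimodality, each copy has $\ell^1$ norm at most $q\max b_i\le q\sqrt{J/r}$. Hence
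$$E|E(\zeta\mid T)|\le(q^2J/r)^{J/2}.$$
The same argument applies to $Y(0)$ with $r=N-1$. This proves (b), and also shows that $E|E(\zeta\mid Y(0))|\le2^{-J}$.

(c) By (A.3) and the last bound, $\Gamma\ge1/(3\sqrt J)-E|S|-2^{-J}$. Here $E|S|\le2q\delta\sqrt J\le1/(9\sqrt J)$ for small $c_0$, and $2^{-J}\le1/(9\sqrt J)$. ∎

**Proof of Theorem 3, parts 2 and 3.** Use Lemma 4 with $q=1$ and $N_l=2^l$. For a number $\Lambda\ge10J$, put $u_l=\Lambda2^{-l}$. We only use levels with $u_l\le2$, so that $N_l\ge5J$. Take
$$w_l=c_1\delta_l\asymp(u_l/\Lambda)^{1+s}.$$
By (a), $\sum_lw_lg_l\le c_1\sum_l2^{-l/2}$. Each point lies in the support of $O(\log J)$ of the $g_l^*$, so $\sum_lw_lg_l^*\lesssim c_1(\log J)/\sqrt J$. Hence (A.1) holds for a small $c_1$ independent of $J$ and $\Lambda$.

We now choose $J$ and $\Lambda$ so that
$$\pi_l\lesssim G(u_l)+1/n.\tag{A.8}$$
In (b) we may take $r(O)=\max(0,\lceil N_l\ell(O)-2\rceil)$.

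*Under H4*, let $J\ge5$ be the least odd integer with $2^{J/2}\ge2B$, and let $\Lambda=10J$. Since $\ell\le\lambda$, iterating H4 gives $Q(\ell(O)\le2^j/N_l)\le B^jG(1/N_l)$ for $j\ge1$. With constants depending on $B$,
$$\pi_l\lesssim E\min\{1,(N_l\ell(O))^{-J/2}\}\lesssim G(1/N_l)\sum_{j\ge1}B^j2^{-jJ/2}\le G(u_l).$$

*With at most $m$ gaps*, let $J$ be the least odd integer at least $\max(5,\log_2n)$, and let $\Lambda=10Jm$. If $\lambda(O)>u_l$, then $N_l\ell(O)>10J$ and $r(O)\ge4J$. Thus $\pi_l\le2G(u_l)+2/n$.

Both parts now follow once we show that
$$R_n(Q,\varepsilon)\gtrsim J^{-1/2}\Lambda^{-1-s}\rho.\tag{A.9}$$

First use only the level with $\eta/2\le u_l<\eta$. By (A.8) and the definition of $\eta$, we have $w_l\pi_l\lesssim\varepsilon+1/n$. A small constant $\theta_l$ satisfies the first condition in (A.2), so
$$R_n(Q,\varepsilon)\gtrsim J^{-1/2}\Lambda^{-1-s}\eta^{1+s}.$$

Next use all levels with $\eta\le u_l\le2$, and put
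$$W=\sum_l\frac{u_l^{1+s}}{G(u_l)},\qquad\theta_l=\frac c{G(u_l)\sqrt{nW}} .$$
For these levels $nu_l^{1+s}G(u_l)\ge1$, so $\theta_l\le c$. Also $G(u_l)\ge G(\eta)\ge1/n$, so $\pi_l\lesssim G(u_l)$ and $\sum_lw_l\theta_l^2\pi_l\lesssim c^2/n$. For small $c$, the second condition in (A.2) holds, and
$$R_n(Q,\varepsilon)\gtrsim J^{-1/2}\Lambda^{-1-s}\sqrt{W/n}.$$

The intervals $[\eta,2\eta]$ and $[u_l,2u_l]$ cover $[\eta,1]$. Since $G$ is nondecreasing,
$$\int_\eta^1\frac{u^s}{G(u)}\,du\lesssim\frac{\eta^{1+s}}{G(\eta)}+W\le n\eta^{2+2s}+W .$$
The two risk bounds therefore imply (A.9). ∎

### A.5 Proof of Corollary 1

Let $\varepsilon=0$. H4 implies $G(2u)\le BG(u)$. Hence $G$ is positive on $(0,1]$ and $\eta\to0$. Since $n\rho^2\ge\int_\eta^1u^s/G(u)\,du$, finiteness of the integral is necessary.

For $u<\eta$ we have $1/G(u)>nu^{1+s}$. Thus $n\eta^{2+2s}\lesssim\int_0^\eta u^s/G(u)\,du$, and finiteness is also sufficient.

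For general $\varepsilon$ and $G(u)\asymp u^\kappa$, we have $\eta\asymp(\varepsilon+1/n)^{1/(1+s+\kappa)}$. Evaluating (3.2) gives the stated rates. In the case $\kappa=1+s$, the term $\sqrt\varepsilon$ dominates if $\varepsilon\ge n^{-1/2}$, and otherwise $1+\log(1/\eta)\asymp\log n$. ∎

### A.6 Proof of Theorem 4

**Lower bound.** Let $J$ be the least odd integer at least $\max(5,\log_2n)$. Put
$$N=3m,\qquad r=\lceil(1-p)m/2\rceil,\qquad q=\big\lfloor\sqrt{r/(4J)}\big\rfloor .$$
For large $C_p$ we have $q\ge1$, $q^2J\asymp N$ and $N\ge5q^2J$. Each missing cell contains a whole arc. By Chernoff's bound, at least $r$ cells are missing with probability at least $1-1/n$. Lemma 4 gives $\pi\le4/n$.

Take $w=c\delta\sqrt N$ and $\theta=1$. For small $c$, both (A.1) and the second condition in (A.2) hold. Hence
$$R_n(Q_{m,p},0)\gtrsim\delta\sqrt{N/J}\asymp m^{-s}(m\log n)^{-1/2}.$$
A fixed component from Lemma 4, with $\theta=cn^{-1/2}$ and the trivial bound $\pi\le2$, gives $R_n(Q_{m,p},0)\gtrsim n^{-1/2}$.

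**Upper bound.** We again use three subsamples. For constants chosen below, put
$$\sigma=C_1m^{-s-1/2},\qquad h=n^{-1/2}+C_2\sigma/\sqrt{\log n}.$$

*Step 1: the depth.* Let $\hat F_t$ be the empirical distribution function of the first-subsample values recorded at $t$, or zero if there are none. Put
$$\tilde F_t(y)=\inf_z\{\hat F_t(z)+K|y-z|\}.$$
This function is $K$-Lipschitz. By H2, it is no farther from $F_t$ in the supremum norm than $\hat F_t$ is. Define $\hat D$ using $\tilde F_t$. By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\sup_x|\hat D(x)-D(x)|\le\bar e:=2\int_0^1\sup_y|\hat F_t(y)-F_t(y)|\,dt,\qquad E\bar e^2\lesssim1/n.$$

*Step 2: a smooth threshold.* Let $\Phi(u)=c\int_{-\infty}^{u/h}(\sin y/y)^4\,dy$, normalized to be a distribution function. Put $\chi(u)=(1+|u|/h)^{-2}$. The integrand is $O(y^{-4})$, and its Fourier transform is twice continuously differentiable with compact support. Consequently
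$$|\Phi(u)-\mathbf 1\{u\ge0\}|\lesssim\chi(u),\qquad|\Phi^{(j)}(u)|\le(C/h)^j\chi(u)\quad(j\ge1).\tag{A.10}$$
Let $b'\in I$ and let $b$ be arbitrary. Split according to whether $|D(X)-b'|\le2(\bar e+|b-b'|)$. Then (A.4) gives
$$E_X\chi(\hat D(X)-b)+E_X\big|\Phi(\hat D(X)-b)-\mathbf 1\{D(X)\ge b'\}\big|\lesssim h+\bar e+|b-b'|.\tag{A.11}$$

*Step 3: an unbiased statistic for each curve.* Consider a curve in the second or third subsample, and let $p'=p/2$. By auxiliary randomization, generate independent Bernoulli$(p')$ variables $R'_c,R''_c$, for $c\le m$, that vanish on unrecorded cells. This is possible because $1-(1-p')^2\le p$. Let $M$ be the union of the cells with $R'_c=1$. When $M\neq\emptyset$, put
$$v_c=\int_{\text{cell }c}\big\{\psi(\tilde F_t(X^M(t)))-\psi(\tilde F_t(X(t)))\big\}\,dt,\qquad|v_c|\le\bar v_c:=2KA\int_{\text{cell }c}\operatorname{dist}(t,M)^s\,dt .$$

The distance to $M$, counted in cells, has geometric tails. Thus $E[\sum_c\bar v_c^2;\,M\ne\emptyset]\lesssim m^{-1-2s}$. Call the curve *usable* if $M\ne\emptyset$ and $\sum_c\bar v_c^2\le\sigma^2$. For large $C_1$ and $C_p$, this event has probability at least $1/2$. It is independent of $X$ and $R''$.

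Let $\nabla_c\Phi(u)=\Phi(u+v_c)-\Phi(u)$. For a usable curve, define
$$T_b=\Big[\prod_{c\le m}\big\{\mathrm{Id}+(1-R''_c/p')\nabla_c\big\}\Phi\Big](\hat D(X)-b).$$
When $R''_c=0$, the corresponding factor shifts the argument by $v_c$. Since $\hat D(X^M)=\hat D(X)+\sum_cv_c$, each term evaluates $\Phi$ at $\hat D(X^M)-b$ minus a sum of $v_c$ over recorded cells. Hence $T_b$ can be computed from the data.

Put $u=\hat D(X)-b$. Averaging over $R''$ and using orthogonality,
$$E_{R''}T_b=\Phi(u),\qquad E_{R''}T_b^2=\sum_{\mathcal C\subset\{1,\dots,m\}}(1/p'-1)^{|\mathcal C|}\Big(\prod_{c\in\mathcal C}\nabla_c\,\Phi(u)\Big)^2 .$$
If $|\mathcal C|=j\ge1$, then $\sum_{c\in\mathcal C}\bar v_c\le\sqrt j\,\sigma$. By (A.10),
$$\Big|\prod_{c\in\mathcal C}\nabla_c\,\Phi(u)\Big|\le(1+\sqrt j\,\sigma/h)^2\chi(u)\prod_{c\in\mathcal C}\frac{C\bar v_c}h .$$
Also $\sum_{|\mathcal C|=j}\prod_{c\in\mathcal C}\bar v_c^2\le\sigma^{2j}/j!$. Summing over $j$ and taking $C_2$ large, we obtain
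$$E_{R''}T_b^2\lesssim1+\exp(C'\sigma^2/h^2)\chi(u)\le1+\sqrt n\,\chi(u).\tag{A.12}$$

*Step 4: the threshold and the average.* Averages below are over the usable curves of a subsample, and are zero if there are none. The number of usable curves is binomial with success probability at least $1/2$. It is zero with probability $O(1/n)$, and on the complementary event its reciprocal has expectation $O(1/n)$.

Let $\hat H(b)$ be one minus the average of $T_b$ in the second subsample. Let $\bar H(b)=1-E_X\Phi(\hat D(X)-b)$, which is nondecreasing. By (A.12),
$$E|\hat H(b)-\bar H(b)|^2\lesssim n^{-1}+n^{-1/2}E\chi(\hat D(X)-b).$$
This is $O(h)$ for all $b$. By (A.11), it is $O(h^2)$ for $b\in I$, and there $\|\bar H(b)-H(b)\|_2\lesssim h$ as well. Lemma 3 gives a threshold $\hat\beta$ with $E|\hat\beta-\beta|\lesssim h$.

For a usable curve in the third subsample and $t$ in cell $c$, put
$$T(t)=\frac{R''_c}{p'}\,[X(t)]_A\,T^{(c)}_{\hat\beta},$$
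where $T^{(c)}_{\hat\beta}$ omits the factor for cell $c$. The statistic $T(t)$ is computable because it vanishes unless that cell is recorded. Its mean over $R''$ is $[X(t)]_A\Phi(\hat D(X)-\hat\beta)$, and its second moment satisfies (A.12) with $b=\hat\beta$.

Apply (A.11) with $b=\hat\beta$ and $b'=\beta$. Given the first two subsamples, the mean of $T(t)$ differs from $(1-\alpha)\mu_\alpha(P)(t)$ by $O(h+\bar e+|\hat\beta-\beta|)$, which has expectation $O(h)$. The average of $T(t)$ has mean squared deviation $O(h^2)$ from that conditional mean. Both bounds are uniform in $t$. Dividing the average by $1-\alpha$ and integrating over $t$ gives risk $O(h)$, as claimed. ∎
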